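# Worst-Case ROC Curves at the Root-$n$ Rate without Duality or Entropy Bounds

Claude

*Autonomous unpublished manuscript*

## 1. Motivation and overview

### Why can a worst case be learned as fast as an average?

A hospital that hands a doctor's decisions to an algorithm has to allow for changes in the algorithm's inputs. Wang (2026) therefore compares each doctor with the algorithm's worst-case ROC curve over a Wasserstein ball.

The main statistical result of that work, its Theorem 1, says that $n$ validation cases determine the worst-case rates and this curve up to a uniform error of order $n^{-1/2}$. The later guarantees on replacement, welfare and regret are expressed in terms of these errors.

The proof rests on two general theorems: strong duality for optimal transport, and a maximal inequality for function classes of VC type. Neither is needed.

### This note

We give a self-contained proof of that theorem.

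1. **A formula replaces duality.** Moving the nearest cases first yields an explicit integral for each worst-case rate. There is no multiplier to optimize.
2. **Nesting replaces entropy.** The cases within a given distance of the flagged region form a nested family as the threshold varies. After symmetrization, their sampling error is a simple random walk.
3. **One assumption disappears.** The VC-type condition is not used. The bound on the rates holds for every Borel score and over all thresholds, with a constant that depends only on the prevalence.

| Task | Wang (2026) | Here |
|---|---|---|
| Compute a worst case | Blanchet–Murthy duality, a closure lemma for open sets, a bound on the multiplier | One direct calculation for any Borel set |
| Bound the sampling error | The van der Vaart–Wellner maximal inequality, which rests on chaining | The fourth moment of a random walk |
| Control the complexity of the score | Assumed, then verified for logistic scores | Not needed |
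| Pass from the rates to the curve | Monotone inversion | The same idea |

### Related literature

- **Replacing decision makers.** Feng, Hong, Tang & Wang (2025); Wang (2026).
  → The theorem and the final inversion step come from the latter. Our comparison is with the slides of that work, which give the proofs in outline.

- **Worst-case probabilities.** Blanchet & Murthy (2019); Zhang, Yang & Gao (2022); Gao & Kleywegt (2023); Ho-Nguyen & Wright (2023); Chen, Kuhn & Wiesemann (2024).
  → Zhang, Yang and Gao shorten the proof of duality, which leaves the sampling argument untouched. Moving the nearest cases first is the knapsack rule of Dantzig (1957). It appears in the last three papers, and Wang uses it for computation. We write its value as a layer-cake integral and base the statistical argument on that.

- **Certificates under a shift.** Xu, Lanzetti & Paccagnan (2026); Calafiore (2026).
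  → These papers bound the worst case of one decision, at all budgets, through a confidence band for the distance to failure. Here the budget is fixed and the bound must cover a continuum of decisions, each with its own distance.

- **Empirical processes.** Billingsley (1968); van der Vaart & Wellner (1996); Giné & Koltchinskii (2006).
  → Symmetrization, reflection and fourth moments over blocks are classical devices, and ratio bounds have a general theory. We prove the small case that we use.

## 2. The worst-case rates

### Data and notation

A case is $Z=(X,Y)$, with $X$ in a Borel subset of $\mathbb R^k$ and $Y\in\{0,1\}$. The validation cases $Z_1,\dots,Z_n$ are independent with law $P_0$, and $p=P_0(Y=1)\in(0,1)$. Their empirical law is $P_n$. We condition on the independent training sample, so the score $m$ is a fixed Borel function.

We write $Pf=\int f\,dP$ and $P(f;A)=P(f\mathbb 1_A)$, with $0\cdot\infty=0$.

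Moving $(x,y)$ to $(x',y')$ costs $\kappa=\|x-x'\|$ if $y=y'$, and $\kappa=\infty$ otherwise. For a budget $\varepsilon>0$, the ball $\mathcal B_\varepsilon(P)$ consists of the laws $Q$ for which the infimum of $\mathbb E\,\kappa(Z,Z')$ over couplings of $P$ and $Q$ is at most $\varepsilon$. All of them have the same prevalence as $P$.

**Definition 1** (Wang 2026). For $c\in\mathbb R$, the worst-case false and true positive rates are

$$
\overline\alpha(c)=\sup_{Q\in\mathcal B_\varepsilon(P_0)}Q(m(X)>c\mid Y=0),\qquad
\underline\beta(c)=\inf_{Q\in\mathcal B_\varepsilon(P_0)}Q(m(X)>c\mid Y=1).
$$

The worst-case ROC curve is $g_\varepsilon(\alpha)=\sup\{\underline\beta(c):\overline\alpha(c)\le\alpha\}$.

The estimates $\widehat\alpha$, $\widehat\beta$ and $\widehat g_\varepsilon$ use $P_n$ in place of $P_0$. If a class is missing from the sample, its estimated rate is set to zero. All four rates are nonincreasing in $c$.

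### Proposition 1: each worst case is an explicit integral

For a Borel set $S$ of cases, let

$$
V(S;P)=\sup_{Q\in\mathcal B_\varepsilon(P)}Q(S),\qquad
d(z)=\frac1\varepsilon\inf_{z'\in S}\kappa(z,z')\in[0,\infty].
$$

Thus $d$ is the distance to $S$, in units that make the budget equal to one.

**Proposition 1.** *For every law $P$,*

$$
V(S;P)=P(1-d)_+ +\int_1^\infty \min\{1,\;P(d;\,d<s)\}\,\frac{ds}{s^2}. \tag{1}
$$

- The quantity $P(d;\,d<s)$ is the cost of moving every case closer than $s$. The minimum is what is actually spent on those cases.
- Because $s$ is integrated out, the sampling error can be bounded at one value of $s$ at a time.

## 3. Statistical guarantees

### Lemma 1: nested sets need only a random walk

**Lemma 1.** *Let $P_n$ be the empirical law of $n$ independent draws from a law $P$ on any measurable space. Let $A_c$ and $B_c\subseteq A_c$ be measurable sets that increase with $c$, where $c$ ranges over a finite subset of $\mathbb R$.*

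*(a) If all the $A_c$ lie in a set of probability at most $q$, and $q\ge1/n$, then*

$$
\Big\|\max_c|(P_n-P)A_c|\Big\|_{L^4}\le4\sqrt{q/n}.
$$

*(b) If $D_c=A_c\setminus B_c$ and $1\le s\le n$, then*

$$
\mathbb E\max_c\frac{|(P_n-P)D_c|}{PD_c+1/s}\le\frac{11\,s^{3/4}}{\sqrt n}.
$$

Part (a) handles the first term of (1), and part (b) handles the integrand. What matters is that $s^{3/4}$ is integrable against $ds/s^2$ on $[1,\infty)$.

### Theorem 1: the root-$n$ rate holds with no complexity condition

Only the statement about the curve needs an assumption.

**Assumption 1.** On an interval $\mathcal C=[c_l,c_u]$, the rate $\overline\alpha$ is continuous, and $\overline\alpha(c_u)<\alpha_l\le\alpha_u<\overline\alpha(c_l)$. There are constants $L_\alpha>0$ and $L_\beta<\infty$ such that, for $c<c'$ in $\mathcal C$,

$$
\overline\alpha(c)-\overline\alpha(c')\ge L_\alpha(c'-c),\qquad
\underline\beta(c)-\underline\beta(c')\le L_\beta(c'-c).
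$$

Part (ii) of Wang's Assumption 1 implies this, by the mean value theorem. Part (i), the VC-type condition, is dropped.

**Theorem 1.** *Let $e_\alpha=\sup_{c\in\mathbb R}|\widehat\alpha(c)-\overline\alpha(c)|$ and $e_\beta=\sup_{c\in\mathbb R}|\widehat\beta(c)-\underline\beta(c)|$.*

*(i) For every $\varepsilon>0$ and $n\ge1$,*

$$
\mathbb E\,e_\alpha\le\frac{93}{(1-p)\sqrt n},\qquad
\mathbb E\,e_\beta\le\frac{93}{p\sqrt n}.
$$

*(ii) Under Assumption 1, there is a constant $K$, depending neither on $n$ nor on the sample, such that*

$$
\sup_{\alpha\in[\alpha_l,\alpha_u]}|\widehat g_\varepsilon(\alpha)-g_\varepsilon(\alpha)|\le K(e_\alpha+e_\beta).
$$

By Markov's inequality, all three errors are $O_p(n^{-1/2})$. This gives both assertions of Wang's Theorem 1.

## 4. Conclusion

1. **The rate comes from the ordering of the thresholds.** Dimension, moments, continuity of the score and the size of the budget play no part in the bound on the worst-case rates.
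2. **The later guarantees can use the bound directly.** Wang's Theorem 3 and Corollary 1 involve the largest error over all candidate thresholds. Theorem 1(i) covers these whether or not they lie in $\mathcal C$.
3. **The constant is not tuned.** It establishes the rate, but it is too large to give useful confidence bands at ordinary sample sizes.

## Backup: proofs

### Backup: Proposition 1, the three steps

Call a Borel function $v$ with values in $[0,1]$ a *plan* if $P(vd)\le1$. It specifies the fraction of each case that is sent to $S$. A plan vanishes almost surely on $\{d=\infty\}$.

**1. *The worst case is the supremum of $Pv$ over plans.*** Fix $\theta\in(0,1)$.

Given $Q\in\mathcal B_\varepsilon(P)$, take a coupling $(Z,Z')$ of cost at most $\varepsilon/\theta$, and put $v(Z)=\theta\,\mathbb P(Z'\in S\mid Z)$. On $\{Z'\in S\}$ we have $d(Z)\le\kappa(Z,Z')/\varepsilon$. So $v$ is a plan, and $Pv=\theta Q(S)$.

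Conversely, let $v$ be a plan, and enumerate a countable dense subset of $S$. When $d(z)<\infty$, let $T(z)$ be its first point with $\kappa(z,T(z))/\varepsilon<d(z)+1-\theta$. This map is Borel. Move $z$ to $T(z)$ with probability $\theta v(z)$, and otherwise leave it in place. The cost is at most $\varepsilon\{\theta+(1-\theta)\}=\varepsilon$, and the resulting law gives $S$ probability at least $\theta Pv$.

Letting $\theta\uparrow1$ proves the claim.

**2. *No plan exceeds (1).*** For finite $d\ge0$,

$$
1=(1-d)_+ +\int_1^\infty d\,\mathbb 1\{d<s\}\,\frac{ds}{s^2},
$$

because the integral equals $\min\{d,1\}$. Multiplying by a plan $v$ and taking expectations gives

$$
Pv=P\{v(1-d)_+\}+\int_1^\infty P(vd;\,d<s)\,\frac{ds}{s^2}. \tag{2}
$$

Since $v\le1$ and $P(vd)\le1$, this is at most the right side of (1).

**3. *The nearest-first plan attains (1).*** Let $t=\sup\{s:P(d;\,d<s)\le1\}$, so that $t\ge1$. If $t=\infty$, take $v=\mathbb 1\{d<\infty\}$, which is a plan by monotone convergence. Otherwise
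$$P(d;\,d<t)\le1\le P(d;\,d\le t),$$
so $v=\mathbb 1\{d<t\}+a\mathbb 1\{d=t\}$ has $P(vd)=1$ for some $a\in[0,1]$.

In both cases $v=1$ on $\{d<1\}$, and $P(vd;\,d<s)=\min\{1,P(d;\,d<s)\}$ for every $s$. Hence (2) equals the right side of (1). ∎

### Backup: Lemma 1, a random walk and one partition

**(a)** Let $\xi_1,\dots,\xi_n$ be the draws and $\sigma_1,\dots,\sigma_n$ independent fair signs. By Jensen's inequality, replacing $P$ with the empirical law of an independent second sample can only increase the norm. Exchanging the $i$th points of the two samples whenever $\sigma_i=-1$ preserves their joint law. The triangle inequality then gives

$$
\Big\|\max_c|(P_n-P)A_c|\Big\|_{L^4}\le\frac2n\Big\|\max_c\Big|\sum_i\sigma_i\mathbb 1\{\xi_i\in A_c\}\Big|\Big\|_{L^4}.
$$

Condition on the draws, and list the $N$ of them that lie in $\bigcup_cA_c$ in their order of entry into $A_c$. Each sum on the right is then a position $R_j$, with $j\le N$, of one simple random walk. The reflection inequality $\mathbb P(\max_{j\le N}|R_j|\ge x)\le2\,\mathbb P(|R_N|\ge x)$ gives, conditionally on the draws,

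$$
\mathbb E\max_{j\le N}R_j^4\le2\,\mathbb ER_N^4\le6N^2 .
$$

The count $N$ is binomial, so $\mathbb EN^2\le nq+(nq)^2\le2(nq)^2$. The norm is therefore at most $2\cdot12^{1/4}\sqrt{q/n}\le4\sqrt{q/n}$.

**(b)** Group the indices by the value of $\lfloor s(PA_c+PB_c)\rfloor$. This gives at most $2s+1\le3s$ blocks.

Consider a block with first index $a$ and last index $b$, and put $E=A_b\setminus B_a$. For $c$ in the block, $D_c\subseteq E$ and

$$
PE-PD_c\le(PA_b-PA_a)+(PB_b-PB_a)\le1/s.
$$

So every denominator in the block is at least $q=\max\{PE,1/s\}$.

Also, $\mathbb 1_{D_c}=\mathbb 1_{A_c\cap E}-\mathbb 1_{B_c\cap E}$, and (a) applies to both families. The largest ratio in the block thus has $L^4$ norm at most

$$
\frac{8\sqrt{q/n}}{q}\le8\sqrt{s/n}.
$$

Summing fourth powers over the blocks bounds the $L^4$ norm of the overall maximum, and hence its mean, by $(3s)^{1/4}\cdot8\sqrt{s/n}\le11s^{3/4}/\sqrt n$. ∎

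### Backup: Theorem 1, the three steps

**1. *Nested regions.*** Write $P=P_0$. We show that any monotone family $(S_c)_{c\in\mathbb R}$ of Borel sets satisfies

$$
\mathbb E\sup_c|V(S_c;P_n)-V(S_c;P)|\le92/\sqrt n. \tag{3}
$$

Reversing $c$ if necessary, assume that $S_c$ increases. Its scaled distance $d_c$ then decreases.

Both terms in (3) are monotone in $c$. The supremum is therefore unchanged if $c$ is restricted to the rationals and the countably many discontinuities of the nonrandom function $V(S_c;P)$. In particular it is measurable, and by monotone convergence it suffices to treat finitely many $c$.

Put $f_{c,s}=(d_c/s)\mathbb 1\{d_c<s\}$. By (1), the maximal error is at most

$$
\max_c|(P_n-P)(1-d_c)_+|+\int_1^\infty\Delta(s)\,\frac{ds}{s^2}, \tag{4}
$$

where

$$
\Delta(s)=\max_c\big|\min\{1,sP_nf_{c,s}\}-\min\{1,sPf_{c,s}\}\big|.
$$

Attach to each case an independent variable $U$, uniform on $(0,1)$. Given $Z$, the values $(1-d_c)_+$ and $f_{c,s}$ are the probabilities of the events

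$$
\{d_c<U\}\qquad\text{and}\qquad D_c=\{d_c<s\}\setminus\{d_c\le sU\}.
$$

All three sets in braces increase with $c$, so Lemma 1 applies to the pairs $(Z_i,U_i)$. By Jensen's inequality, its bounds persist when the $U_i$ are averaged out. Part (a), with $q=1$, thus bounds the mean of the first term of (4) by $4/\sqrt n$.

For the second term, note that for $a,b\ge0$,

$$
|\min\{1,a\}-\min\{1,b\}|\le\frac{|a-b|}{\max\{1,b\}}\le\frac{2|a-b|}{1+b}.
$$

The first inequality is clear if $b\le1$. If $b>1$, its left side is $(1-a)_+\le(1-a/b)_+$. Part (b) now gives, for $1\le s\le n$,

$$
\mathbb E\Delta(s)\le2\,\mathbb E\max_c\frac{|(P_n-P)f_{c,s}|}{Pf_{c,s}+1/s}\le\frac{22\,s^{3/4}}{\sqrt n}.
$$

The resulting bound on $\mathbb E\Delta(s)$ also holds for $s>n$, since $\Delta(s)\le1$. As $\int_1^\infty s^{-5/4}ds=4$, the mean of (4) is at most $(4+88)/\sqrt n$. This proves (3).

**2. *Rates.*** The prevalence is constant on each ball, so

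$$
V(\{m>c\}\times\{0\};P_0)=(1-p)\,\overline\alpha(c),\qquad
V(\{m\le c\}\times\{1\};P_0)=p\,\{1-\underline\beta(c)\}.
$$

Each identity has the form $V=\pi r$, with $\pi$ a class share and $r\in[0,1]$. Its sample version $\widehat V=\widehat\pi\,\widehat r$ also holds, even if the class is missing. Hence

$$
\pi|\widehat r-r|=|\widehat V-V+(\pi-\widehat\pi)\widehat r|\le|\widehat V-V|+|\widehat\pi-\pi|.
$$

Now (3) and $\mathbb E|\widehat\pi-\pi|\le1/(2\sqrt n)$ give part (i).

**3. *Curve.*** For $\alpha\in[\alpha_l,\alpha_u]$, Assumption 1 gives a unique $c_\alpha\in(c_l,c_u)$ with $\overline\alpha(c_\alpha)=\alpha$. It is the smallest threshold with $\overline\alpha(c)\le\alpha$, so $g_\varepsilon(\alpha)=\underline\beta(c_\alpha)$. Put

$$
h_0=\min\{c_{\alpha_u}-c_l,\;c_u-c_{\alpha_l}\}>0,\qquad\delta=e_\alpha+e_\beta.
$$

Suppose that $\delta<L_\alpha h_0$, and take $h\in(\delta/L_\alpha,h_0]$. Then $c_\alpha\pm h\in\mathcal C$ and

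$$
\widehat\alpha(c_\alpha+h)<\alpha<\widehat\alpha(c_\alpha-h).
$$

Since the estimated rates are nonincreasing,

$$
\widehat\beta(c_\alpha+h)\le\widehat g_\varepsilon(\alpha)\le\widehat\beta(c_\alpha-h).
$$

Both ends are within $\delta+L_\beta h$ of $g_\varepsilon(\alpha)$. Letting $h\downarrow\delta/L_\alpha$ bounds the error by $(1+L_\beta/L_\alpha)\delta$.

If instead $\delta\ge L_\alpha h_0$, the error is at most $1\le\delta/(L_\alpha h_0)$. Part (ii) follows with $K=\max\{1+L_\beta/L_\alpha,\;1/(L_\alpha h_0)\}$. ∎
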